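# Polynomial-Delay Frequent Pattern Mining for Definable Reducible Matching Operators in Graphs of Bounded Tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Otaki, and Ramon proved that the frequent connected induced subgraphs of a database of bounded tree-width graphs can be listed in incremental polynomial time. They asked for polynomial delay, and for an algorithm that takes the pattern matching operator as a parameter. We give such an algorithm. On graphs of bounded tree-width it has polynomial delay for every fixed operator that is *definable* (the vertices and edges of a pattern are selected from the transaction by monadic second-order formulas) and *reducible* (any non-cut vertex of a pattern can be eliminated without losing support). Subgraphs, topological minors, and minors, each ordinary or induced, as well as contractions, satisfy both conditions. For induced subgraphs we also move the width bound from the transactions to the patterns. Frequent connected induced subgraphs of bounded tree-width can be listed with polynomial delay if the transactions have bounded tree-independence number or polynomially many minimal separators.

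## 1 Introduction

A frequent graph mining problem is determined by a class of transaction graphs and by a pattern matching operator, which says when a pattern occurs in a transaction. Efficiency guarantees are known for few such combinations (see [20] for a survey). Most of them rely on a polynomial time matching algorithm, as do the results on tree patterns in [8, 21]. Two results for graphs of bounded tree-width do not. Horváth and Ramon [15] listed frequent connected subgraphs in incremental polynomial time, and Horváth, Otaki, and Ramon [14] did the same for *frequent connected induced subgraph mining* (FCISM). Both operators are NP-complete already for tree-width 2 [17].

The two proofs use different combinatorial arguments. The authors of [14] proposed to study (induced) homeomorphism and (induced) minor embedding next, with the eventual goal of a single algorithm parameterized by the operator. They also asked whether their theorem holds with polynomial delay. Topological patterns have been mined in practice [16], but we know of no published output polynomial bound for these four operators on graphs of bounded tree-width.

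Our main result (Theorem 3) answers both questions. On graphs of bounded tree-width, frequent connected patterns can be listed with *polynomial delay* for *every* fixed operator that is definable and reducible in the sense of Section 3. This covers the operators of [14, 15], the four proposed in [14], and contraction. For these seven the delay is $f(k)\,\|DB\|^{O(k)}$, where $k$ is the tree-width and $\|DB\|$ is the size of the database.

Our second result (Theorem 4) extends the theorem of [14] in another direction. It lists the frequent connected induced subgraphs of bounded tree-width with polynomial delay in, for example, chordal, circular-arc, and permutation graphs. These classes do not even have bounded clique-width [12]. Unless P = NP, reducibility cannot be dropped from the first result, nor the bound on the patterns from the second (Theorem 1). As in [14, 15], the memory used grows with the number of patterns found.

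Both results are obtained in three steps.

1. We replace each transaction by a small acyclic graph grammar, called a *circuit*, that generates its patterns. Only this step depends on the operator. It uses techniques from the theory of graph grammars [6] and of minimal triangulations [9, 10].
2. We show that the number of subproblems needed to test all candidates against the circuits is linear in the number of patterns found, up to a polynomial factor. Sharing subproblems between patterns is the central idea of [15], and our count generalizes the one in [14].
3. We solve each subproblem in time independent of the number of patterns. For this we adapt fast subset convolution [1, 2], which was applied to tree-decompositions in [19].

Section 2 fixes notation. Section 3 defines the problem and analyzes the generic algorithm. Sections 4 and 5 construct the circuits for the two results, and Section 6 lists some open questions.

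## 2 Preliminaries

**Graphs** Graphs are finite, simple, and undirected, and each vertex and edge has a label from $\mathbb N$. The number of labels is not bounded. Isomorphisms preserve labels, and isomorphic patterns are identified. Connected graphs are nonempty. A vertex $v$ of a connected graph $H$ is a *non-cut vertex* if $H-v$ is connected. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $[m]$ for $\{1,\dots,m\}$.

**Matching operators** A *matching operator* is a binary relation $\preccurlyeq$ on isomorphism types of graphs. A *model* of $H$ in $G$ is a family of disjoint connected sets $V_u\subseteq V(G)$, $u\in V(H)$, with two properties. Each $V_u$ contains a vertex with the label of $u$, and for each edge $uv$ of $H$ some edge with the label of $uv$ joins $V_u$ and $V_v$. The model is *induced* if no edge joins $V_u$ and $V_v$ for distinct non-adjacent $u,v$. The seven *standard operators* are as follows. The graph $H$ is

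- an *(induced) minor* of $G$ if it has an (induced) model in $G$;
- an *(induced) subgraph* of $G$ if it has such a model consisting of singletons;
- a *contraction* of $G$ if it has an induced model covering $V(G)$;
- an *(induced) topological minor* of $G$ if some (induced) subgraph of $G$ is a subdivision of $H$. Here the vertices of $H$ keep their labels, and each path contains an edge with the label of the edge it replaces.

**Tree-width** A *tree-decomposition* of $G$ assigns vertex sets, called *bags*, to the nodes of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Its *width* is the maximum bag size minus one, and $\mathrm{tw}(G)$ is the minimum width. Equivalently, $\mathrm{tw}(G)\le k$ iff $G$ has a *triangulation* (a chordal supergraph on the same vertices) whose cliques have at most $k+1$ vertices. For fixed $k$, one can test $\mathrm{tw}(G)\le k$ and find a corresponding decomposition in linear time [3].

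Vertex-colored graphs with $m$ vertices and tree-width at most $k$, where $k\ge1$, have a *canonical code* computable in time $m^{O(k)}$. This is a string that is equal for two graphs iff they are isomorphic. Indeed, their rank-width is at most $k+1$ [18], and colored graphs of rank-width $r$ can be canonized in time $O(m^{3r+7}\log m)$ [13].

**Logic** CMSO denotes monadic second-order logic with modular counting. A graph $G$ is viewed as a structure with universe $V(G)\cup E(G)$, the incidence relation, a predicate for being a vertex, and one predicate for each label. We use the following classical fact (see [6]). For every CMSO formula on ordered binary trees over a finite alphabet, some deterministic bottom-up finite automaton accepts exactly the trees satisfying it. Free variables are encoded by marks on the nodes.

**Listing algorithms** A listing algorithm has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last one is polynomial in the input size. It runs in *incremental polynomial time* if these times are polynomial in the size of the input and of the output so far. It runs in *output polynomial time* if its total time is polynomial in the size of the input and the whole output. Each property implies the next.

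## 3 Frequent Connected Pattern Mining

For a fixed operator $\preccurlyeq$ we consider the following problem. The FCISM problem is the case of induced subgraphs.

**The Frequent Connected Pattern Mining (FCPM) Problem:** *Given* a multiset $DB$ of graphs, called transactions, and an integer $t\ge1$, *list* without repetition the connected graphs $H$ such that $H\preccurlyeq G$ for at least $t$ transactions $G$.

We impose two conditions on the operator.

**Definition 1.** Let $\chi(\bar X)$ and $\iota(x,y,\bar X)$ be CMSO formulas, where $\bar X=(X_1,\dots,X_r)$ and $r\ge2$. A tuple $\bar X$ of subsets of $V(G)\cup E(G)$ *describes* $H$ if

- $\chi(\bar X)$ holds in $G$ and $X_1\cap X_2=\emptyset$, and
- $\iota(\cdot,\cdot,\bar X)$, restricted to $X_1\times X_2$, is the incidence relation of a graph with vertex set $X_1$ and edge set $X_2$, and this graph, with the labels inherited from $G$, is isomorphic to $H$.

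An operator is *definable* if there are $\chi$ and $\iota$ such that $H\preccurlyeq G$ iff some tuple in $G$ describes $H$.

In the terminology of [6], such an operator is a non-copying transduction of incidence structures.

**Definition 2.** Let $v$ be a non-cut vertex of a connected graph $H$. An *elimination* of $v$ from $H$ is a graph obtained from $H-v$ by adding zero or more labeled edges between neighbors of $v$.

- An operator is *reducible* if for all such $H$ and $v$ there is an elimination $H'$ such that, for every $G$, $H\preccurlyeq G$ implies $H'\preccurlyeq G$.
- A set $\mathcal F$ of connected graphs is *reducible* if, for every $H\in\mathcal F$ and every non-cut vertex $v$ of $H$, it contains an elimination of $v$ from $H$.

The frequent connected patterns of a reducible operator form a reducible set.

**Proposition 1.** *The seven standard operators are definable and reducible.*

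*Proof.* For the operators given by models, let $X_1\subseteq V(G)$ and $X_2,X_3\subseteq E(G)$. For $x\in X_1$, let $V_x$ be the set of vertices reachable from $x$ along $X_3$. The formula $\chi$ says that the sets $V_x$ are disjoint, and $\iota$ says that $y$ has an end in $V_x$. Depending on the operator, we add to $\chi$ some of three conditions: that $X_3=\emptyset$, that two sets joined by an edge are joined by an edge of $X_2$, and that the sets cover $V(G)$.

For topological minors, $X_3\supseteq X_2$ is the edge set of the subdivision. Now $\chi$ says that each vertex outside $X_1$ meets zero or two edges of $X_3$. It also says that each edge of $X_3$ lies on a path in $X_3$ that meets $X_1$ exactly in its ends and has exactly one edge in $X_2$. The formula $\iota$ says that $x$ is an end of the path through $y$. In the induced case, $\chi$ also forbids further edges between vertices of the subdivision.

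For all operators except contraction, $H'=H-v$ shows reducibility. For contraction, fix a neighbor $u$ of $v$. Obtain $H'$ from $H-v$ by adding each missing edge $uy$, where $y\neq u$ is a neighbor of $v$, with the label of $vy$. Merging $V_v$ into $V_u$ turns an induced covering model of $H$ into one of $H'$. □

The next theorem shows why our positive results need restrictions.

**Theorem 1.** *Unless P = NP, neither of the following can be solved in output polynomial time, even for two transactions:*

*(i) the FCPM problem on graphs of tree-width at most 2, for the definable operator "is a spanning subgraph of";*

*(ii) the FCISM problem on chordal graphs.*

*Proof.* In both cases we take $DB=\{H,G\}$ and $t=2$. The output will have polynomial size, and deciding whether it contains $H$ will be NP-hard. See [11] for the two source problems.

(i) Take a unary 3-Partition instance $a_1,\dots,a_{3m}$ with $m\ge2$, sum $mB$, and $B/4<a_i<B/2$. Let $H$ consist of a center with pendant paths on $a_1,\dots,a_{3m}$ vertices. Let $G$ consist of $m$ disjoint paths on $B$ vertices and a universal vertex. By its degree, the center must be mapped to the universal vertex. Hence $H$ is a spanning subgraph of $G$ iff the instance is solvable. Since $H$ is a tree, no other connected pattern is frequent.

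(ii) It is NP-hard to decide, given a bipartite graph and $r$, whether the graph contains $K_{r,r}$. Label its two sides by 1 and 2, and turn the first side into a clique. Call the result $G$, and obtain $H$ from $K_{r,r}$ in the same way. Both graphs are chordal, and $H$ has at most $(r+1)^2$ non-isomorphic induced subgraphs. It is an induced subgraph of $G$ iff the given graph contains $K_{r,r}$. □

### 3.1 A Generic Levelwise Algorithm for Circuits

We use a variant of the hyperedge replacement algebra [6]. A *$w$-piece* is an edge-labeled multigraph, possibly with loops, with $w\ge1$ distinct *terminals* numbered $1,\dots,w$. Its other vertices are *inner* and must not be isolated. Pieces are taken up to isomorphisms that preserve edge labels and terminal numbers. We use the following constants and operations.

- The piece $0$ has no edges.
- An *atom* has no inner vertices and one labeled edge, which may be a loop.
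- The sum $K+K'$ is the disjoint union with equally numbered terminals identified.
- The operation $\mathrm{close}_i$ makes terminal $i$ inner, discards it if it is isolated, and adds a new isolated terminal $i$. For $I\subseteq[w]$, $\mathrm{close}_I$ does this for all $i\in I$.

For a graph $H$, let $H^\circ$ be obtained by replacing each vertex label by a loop with that label. We regard $H^\circ$ as a piece by adding $w$ isolated terminals.

A *circuit of width $w$* is an acyclic network of gates with a designated output gate. A gate is a constant, a binary sum, a closing operation, or a union of any number of inputs. Each gate $g$ generates a set $L(g)$ of $w$-pieces, with sums and closings applied elementwise. A *graph circuit* is a circuit whose output gate generates only pieces of the form $H^\circ$. We then say that it *generates* these graphs $H$.

**Theorem 2.** *Fix a graph class $\mathcal P$ recognizable in polynomial time. Suppose we are given graph circuits of width $w$, a threshold $t\ge1$, and a bound $n$ on the number of vertices of the generated graphs. Let $s$ be $n$ plus the total size of the circuits. Let $\mathcal F$ be the set of connected graphs in $\mathcal P$ generated by at least $t$ of the circuits. If $\mathcal F$ is reducible, then it can be listed with delay $2^{O(w^2)}s^{O(w)}$.*

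The proof takes the rest of this section. Let $\Lambda$ be the set of labels in the circuits, and let $\mathcal F_l$ be the set of members of $\mathcal F$ with at most $l$ vertices.

A connected graph $H$ with labels in $\Lambda$ is an *extension* of $P$ if $P$ is an elimination from $H$ of a non-cut vertex $v$ of degree less than $w$. To construct the extensions of $P$, we choose the neighbors of $v$, the edges to be removed between them, and the new labels. We keep the result if $H$ and $H-v$ are connected. If $P$ has $l$ vertices, there are at most $(l+1)^w2^{w^2}|\Lambda|^w$ choices.

**Algorithm 1** Levelwise search on circuits

```
1: l := 0
2: repeat                                          (round l)
3:    if l = 0 then C := the one-vertex graphs with a label in Λ
4:    else C := the extensions of the graphs in S_l
5:    S_{l+1} := ∅
6:    forall H ∈ C do
7:       if H ∈ 𝒫, H ∉ S_{l+1}, and at least t circuits generate H then
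8:          add H to S_{l+1} and to the output queue
9:    l := l + 1
10: until S_l = ∅
```

**Lemma 1.** *Algorithm 1 finds every member of $\mathcal F$ exactly once, and $S_l$ consists of those with $l$ vertices. All candidates have tree-width at most $w$.*

*Proof.* By induction over the gates, every generated piece has a tree-decomposition of width at most $w-1$ in which one bag is the set of terminals. Hence the members of $\mathcal F$ have tree-width at most $w-1$, and their extensions have tree-width at most $w$.

Let $H\in\mathcal F$ have at least two vertices. Take a block of $H$ containing at most one cut vertex of $H$, and triangulate it with cliques of size at most $w$. A chordal graph with at least two vertices has two simplicial vertices, and here they have degree less than $w$. One of them, $v$, is a non-cut vertex of $H$, so all its neighbors lie in the block. By reducibility, $\mathcal F$ contains an elimination of $v$, and $H$ is an extension of it. The claim follows by induction on $l$. □

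### 3.2 Counting Fragments

We now describe the subproblems that arise in line 7. For $Y\subseteq E(H^\circ)$, the *boundary* $\partial Y$ is the set of vertices incident both with an edge in $Y$ and with an edge outside $Y$. Let $\sigma$ be a partial injection from $[p]$ to $V(H)$ whose image contains $\partial Y$. Then $H(Y,\sigma)$ denotes the $p$-piece with edge set $Y$ whose $i$-th terminal is $\sigma(i)$, or a new isolated vertex if $\sigma(i)$ is undefined. We call these pieces the *$p$-fragments* of $H$.

A single graph may have exponentially many fragments, but a reducible set has few fragments per member. The next lemma extends to eliminations the cut vertex argument of [14, Lemmas 4 and 5].

**Lemma 2.** *The graphs in $\mathcal F_l$ have at most $|\mathcal F_l|\,2^{p^2}(l+1)^{2p}$ distinct $p$-fragments altogether.*

*Proof.* Let $K=H(Y,\sigma)$ with $H\in\mathcal F_l$. Let $S$ be the image of $\sigma$ and $U$ the set of inner vertices of $K$. We may assume $U\cup S\ne\emptyset$, since otherwise $K=0$ and we can define $\sigma(1)$ arbitrarily. As $\partial Y\subseteq S$, the set $Y$ consists of all edges of $H^\circ$ with an end in $U$ and of some edges within $S$. In particular, $N(U)\subseteq S$.

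As long as the current graph has a non-cut vertex outside $U\cup S$, replace the graph by an elimination of that vertex that belongs to $\mathcal F$. The eliminated vertex has no neighbor in $U$. So the edges at $U$ do not change, and the edges within $S$ are retained. We end with a graph $P\in\mathcal F_l$ that has no non-cut vertex in $R=V(P)\setminus(U\cup S)$.

We claim that $P[R]$ has at most $p-1$ components. A component of $P[U\cup S]$ that avoids $S$ is all of $P$, so $P[U\cup S]$ has at most $p$ components. Start with $W=U\cup S$. If $P[W]$ is disconnected, then some component of $P[R]$ outside $W$ is adjacent to two components of $P[W]$, because $P$ is connected. Add it to $W$. After at most $p-1$ steps, $P[W]$ is connected. If $W\neq V(P)$, then a vertex at maximum distance from $W$ is a non-cut vertex in $R$, a contradiction. This proves the claim.

Every component of $P[R]$ is a component of $P-S$. Hence $R$, and with it $U$, is determined by $P$, $\sigma$, and at most $p-1$ vertices. To determine $K$, it remains to choose a subset of the at most $p^2$ edges of $P^\circ$ within $S$. □

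Candidates need not belong to $\mathcal F$, but they differ from its members only locally.

**Lemma 3.** *For $l\le n$, the extensions of the graphs in $\mathcal F_l$ have at most $|\mathcal F_l|\,2^{O(w^2)}s^{O(w)}$ distinct $w$-fragments altogether.*

*Proof.* Let $H$ extend $P\in\mathcal F_l$ by a vertex $v$ with neighborhood $Q$, and let $K=H(Y,\sigma)$. Let $Y'\subseteq E(P^\circ)$ consist of the edges of $Y$ not incident with $v$. A vertex of $P$ outside $Q$ has the same incident edges in $P^\circ$ and in $H^\circ$. Thus the boundary of $Y'$ in $P$ lies in $S'=(\operatorname{im}\sigma\setminus\{v\})\cup Q$, a set of at most $2w$ vertices. Numbering $S'$ gives a $2w$-fragment $K'$ of $P$ with edge set $Y'$.

We recover $K$ from $K'$ in two steps. First we add a vertex for $v$, possibly with a loop and with edges to the terminals. Then we specify, for each terminal of $K$, which of these $2w+1$ vertices it is, if any. Missing terminals are added as isolated vertices, and isolated inner vertices are discarded. There are at most $(|\Lambda|+1)^{2w+1}(2w+2)^w$ choices. Now apply Lemma 2 with $p=2w$. □

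### 3.3 Deciding Membership

For a gate $g$ and a piece $K$, let $a_g(K)$ be 1 if $K\in L(g)$ and 0 otherwise. We give a recurrence for each type of gate.

CONSTANT: Compare $K$ with the constant.

UNION: Take the maximum of $a_h(K)$ over the inputs $h$.

CLOSING: Let $g=\mathrm{close}_i(h)$. If terminal $i$ is not isolated in $K$, then $a_g(K)=0$. Otherwise, for an inner vertex $v$, let $K^v$ be obtained by discarding terminal $i$ and making $v$ the new terminal $i$. Then $a_g(K)=1$ iff $a_h(K)=1$ or $a_h(K^v)=1$ for some $v$.

SUM: Let $g=g_1+g_2$. Partition the edges of $K$ into the classes of the equivalence relation generated by sharing an inner vertex. The pieces formed by these classes are the *bridges* of $K$. Let $B_1,\dots,B_m$ be the bridges, with repetitions, sorted by a fixed total order on isomorphism types. For $J\subseteq[m]$ put $K_J=\sum_{j\in J}B_j$.

The bridges of a sum are those of its two summands. Therefore $a_g(K)=1$ iff $a_{g_1}(K_J)=a_{g_2}(K_{[m]\setminus J})=1$ for some $J$. To avoid trying all $J$, we use the ranked zeta and Möbius transforms of [1]. For a gate $h$ and $0\le j\le m$, define polynomials in $\xi$ by

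$$Z_h(K,j)=\sum_{[m]\setminus[j]\subseteq J\subseteq[m]}a_h(K_J)\,\xi^{|J|},\qquad Z_h(K)=Z_h(K,m),$$

$$M_g(K,j)=\sum_{[m]\setminus[j]\subseteq J\subseteq[m]}(-1)^{m-|J|}\,Z_{g_1}(K_J)\,Z_{g_2}(K_J).$$

Because the bridges are sorted, these values do not depend on how $K$ is represented.

**Lemma 4.** *We have $a_g(K)=1$ iff the coefficient of $\xi^m$ in $M_g(K,m)$ is positive. Moreover, for $1\le j\le m$ and $K'=K_{[m]\setminus\{j\}}$,*

$$Z_h(K,0)=a_h(K)\,\xi^m,\qquad Z_h(K,j)=Z_h(K,j-1)+Z_h(K',j-1),$$

$$M_g(K,0)=Z_{g_1}(K)\,Z_{g_2}(K),\qquad M_g(K,j)=M_g(K,j-1)-M_g(K',j-1).$$

*Proof.* Expand the products in $M_g(K,m)$. The term $a_{g_1}(K_{J_1})\,a_{g_2}(K_{J_2})\,\xi^{|J_1|+|J_2|}$ receives the factor $\sum_{J\supseteq J_1\cup J_2}(-1)^{m-|J|}$. This factor is 1 if $J_1\cup J_2=[m]$ and 0 otherwise. Among the pairs covering $[m]$, those with $|J_1|+|J_2|=m$ are exactly the partitions. This proves the first claim.

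The equations for $j=0$ are immediate. For the others, split each sum according to whether $j\in J$. The sorted list of bridges of $K'$ is $B_1,\dots,B_{j-1},B_{j+1},\dots,B_m$. Hence the terms with $j\notin J$ sum to $Z_h(K',j-1)$ and $-M_g(K',j-1)$, respectively. □

*Proof of Theorem 2.* In line 7 we evaluate $a_g(H^\circ)$ at the output gates by the recurrences above. To see that the recursion terminates, order the values first by a topological order of the gates, then by the kind of value ($M$, $a$, $Z$ in this order), and then by $j$. Each value refers only to earlier ones.

Every piece reached from $H^\circ$ is a $w$-fragment of $H$. Indeed, $H^\circ$ is one, and deleting a bridge creates no boundary vertex outside the terminals. Passing from $K$ to $K^v$ discards only an isolated terminal, which is not in the boundary.

To code a fragment, replace each edge by a vertex that is adjacent to its ends and colored by its label. Give each terminal a color of its own, and all inner vertices one further color. By Lemma 1, the resulting graph has tree-width at most $w$, so its canonical code takes time $s^{O(w)}$. We use these codes to sort bridges and to detect duplicates in line 7.

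We keep all computed values for the entire run in a trie, indexed by the gate, the kind of value, $j$, and the code of the fragment. Thus each value is computed once, and the access time does not depend on the number of stored values.

Each fragment has polynomially many values, and each value refers to polynomially many others. The polynomials have degree at most $2m$ and coefficients of absolute value at most $8^m$, where $m\le(n+1)^2$. Round 0 involves at most $(w+2)|\Lambda|$ fragments. By Lemma 3 and the bound on the number of extensions, there is therefore an explicit $\Delta=2^{O(w^2)}s^{O(w)}$ such that

$$\text{rounds }0,\dots,l\text{ take at most }(|\mathcal F_l|+1)\,\Delta\text{ steps together.}\tag{1}$$

We finish with the standard buffering argument (see, e.g., [5]). For $j=1,2,\dots$, we print one graph from the queue after step $j\Delta+1$, and at termination we print the rest. If step $j\Delta+1$ belongs to round $l$, then (1) gives $|\mathcal F_l|\ge j$. All of $\mathcal F_l$ was found before round $l$, so the $j$-th output is available. Hence the delay is $2^{O(w^2)}s^{O(w)}$. □

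## 4 Mining Transactions of Bounded Tree-width

We can now state our main result.

**Theorem 3.** *For every fixed definable and reducible operator and every fixed $k\ge1$, the FCPM problem can be solved with polynomial delay for transactions of tree-width at most $k$. For the seven standard operators, the delay is $f(k)\,\|DB\|^{O(k)}$ for some function $f$.*

By Theorem 2, it suffices to construct for each transaction $G$ a small circuit of constant width that generates $\{H:H\preccurlyeq G\}$. We show that $G$ and all these graphs have expressions of constant width on one common tree. An automaton then selects the expressions of the patterns. The construction is a size-bounded form, for unboundedly many labels, of the closure of hyperedge replacement languages under transductions [6].

### 4.1 Expressions on a Tree

Let $T$ be a rooted ordered tree in which every internal node has two children. A *$w$-expression* on $T$ assigns an atom or $0$ to each leaf, and a set $I_z\subseteq[w]$ to each node $z$. The *value* at $z$ is obtained by applying $\mathrm{close}_{I_z}$ to the constant at $z$ if $z$ is a leaf, and to the sum of the values of its children otherwise. The value of the expression is the value at the root.

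A *layout* of a graph $H$ on $T$ places the edges of $H^\circ$ on distinct leaves. Let $Y_z$ be the set of edges placed below $z$, where a node counts as being below itself. The *order* of the layout is $\max_z|\partial Y_z|$.

**Lemma 5.** *From a layout of $H$ of order at most $b$, where $b\ge1$, one can compute in polynomial time a $2b$-expression on the same tree with value $H^\circ$. Its atoms create each edge at the leaf where that edge is placed.*

*Proof.* For a leaf $z$, let $\Omega_z$ be the set of ends of the edge placed there, if any. For a node with children $z_1,z_2$, let $\Omega_z=\partial Y_{z_1}\cup\partial Y_{z_2}$. Then $\partial Y_z\subseteq\Omega_z$ and $|\Omega_z|\le2b$.

The nodes $z$ with $v\in\Omega_z$ are those on the paths from the leaves of the edges at $v$ to their lowest common ancestor. They form a subtree. Going down from the root, we can therefore color $V(H)$ greedily with colors from $[2b]$ so that each $\Omega_z$ is colored injectively.

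Use the colors as terminal numbers in the atoms, put $0$ on the unused leaves, and let $I_z$ be the set of colors of $\Omega_z\setminus\partial Y_z$. A vertex incident with both $Y_{z_1}$ and $Y_{z_2}$ belongs to both boundaries, so each sum identifies exactly the common vertices. By induction, the value at $z$ is the fragment with edge set $Y_z$ whose terminals are $\partial Y_z$, numbered by color. At the root this is $H^\circ$. □

Now let $\mathrm{tw}(G)\le k$, and compute a rooted tree-decomposition of width at most $k$. For each edge of $G^\circ$, attach a new leaf to a node whose bag contains its ends, and give the leaf the same bag. Make the tree binary by adding copies of bags, and call it $T$. This is a layout of $G$ of order at most $k+1$, because the boundary at each node is contained in its bag. Let $\alpha$ be the expression given by Lemma 5. We identify each edge of $G$ with its leaf, and each vertex with the leaf of its loop.

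In any expression, terminal $i$ of the atom at leaf $x$ and terminal $j$ of the atom at leaf $y$ become the same vertex iff

$$i=j\text{, and no node on the }x\text{–}y\text{ path, except possibly its highest node, closes }i.\tag{2}$$

This is a monadic second-order condition on the tree.

Let $\chi$ and $\iota$ define the operator. Replace all labels not mentioned in these formulas by one common symbol. Then $(T,\alpha)$ becomes a tree over a finite alphabet that is independent of $G$. By (2), incidence in $G$ is definable in this tree. Hence $\chi$ and $\iota$ translate into equivalent formulas on $(T,\alpha)$, which depend only on the operator and on $k$. Let $c$ be the number of states of a deterministic automaton for the translation of $\iota$.

### 4.2 From Formulas to Circuits

If $\bar X$ describes $H$, then $H$ has a natural layout on $T$. The loop of $x\in X_1$ is placed at leaf $x$, and the edge $y\in X_2$ at leaf $y$.

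**Lemma 6.** *This layout has order at most $4c$. For the standard operators, with the formulas of Proposition 1, it has order at most $k+1$.*

*Proof.* Fix $\bar X$ and a node $z$. For $x\in X_1$ below $z$, let $q(x)$ be the state of the automaton at $z$ when $x$ is marked as the first argument of $\iota$ and the second argument is not below $z$. Vertices with equal states are incident with the same edges of $H$ not placed below $z$. A vertex of $\partial Y_z$ whose loop is below $z$ is incident with such an edge. Since an edge has two ends, each state accounts for at most two of these vertices.

Symmetrically, assign a state to each $y\in X_2$ below $z$. Edges with equal states have the same ends among the vertices whose loops are not below $z$. Every vertex of $\partial Y_z$ whose loop is not below $z$ is such an end, so there are at most $2c$ of them. In total, $|\partial Y_z|\le4c$.

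For a standard operator, $G$ contains disjoint connected sets $V_x\ni x$, for $x\in X_1$, such that each edge of $H$ at $x$, viewed as an edge of $G$, has an end in $V_x$. For topological minors, these sets arise by cutting each path at its edge from $X_2$. Suppose $x\in\partial Y_z$. Then among the edges of $G^\circ$ with an end in $V_x$, one is below $z$ and one is not. As $V_x$ is connected, it contains a boundary vertex at $z$ of the layout of $G$. There are at most $k+1$ such vertices. □

*Proof of Theorem 3.* Let $w=8c$, or $w=2k+2$ for a standard operator. Consider the $w$-expressions $\beta$ on $T$ whose atoms occur only at leaves that are elements of $G$, each atom carrying the label of its element. Since the labels are prescribed, $\beta$ is specified by one symbol per node from a finite alphabet independent of $G$.

Call $\beta$ *good* if its value has the form $H^\circ$ and there is a tuple $\bar X$ satisfying $\chi$ such that

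- $X_1$ and $X_2$ are the sets of leaves at which $\beta$ has a loop and a non-loop edge, respectively, and
- for $x\in X_1$ and $y\in X_2$, $\iota(x,y,\bar X)$ holds iff the edges created by $\beta$ at $x$ and $y$ share a vertex.

If $\beta$ is good, then $\bar X$ describes $H$, and so $H\preccurlyeq G$. Conversely, by Lemmas 5 and 6, every $H\preccurlyeq G$ has a good expression.

The value of $\beta$ has the form $H^\circ$ iff three conditions hold. Every end of an atom's edge is closed at its leaf or above, every resulting vertex has exactly one loop, and there are no parallel edges. By (2), goodness is therefore a CMSO property of $(T,\alpha,\beta)$. Fix a deterministic automaton for it, which depends only on the operator and on $k$.

For each node $z$ and state $q$, introduce a union gate $g(z,q)$. If $z$ is a leaf, its inputs produce the values of those choices of $\beta$ at $z$ that lead to state $q$. If $z$ has children $z_1,z_2$, put

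$$g(z,q)=\bigcup\ \mathrm{close}_I\bigl(g(z_1,q_1)+g(z_2,q_2)\bigr).$$

The union ranges over all $(q_1,q_2,I)$ for which the automaton moves from $q_1,q_2$ to $q$ on reading $I$ and the symbol of $\alpha$ at $z$.

By induction, $g(z,q)$ generates exactly the values at $z$ of the choices of $\beta$ below $z$ that lead to $q$. The union of the root gates over the accepting states thus generates exactly $\{H:H\preccurlyeq G\}$. The circuit has $O(|V(T)|)$ gates and wires, with a constant depending on the operator and on $k$, and it is constructed in polynomial time.

Each generated graph has at most $|V(G)|+|E(G)|$ vertices, and the set of frequent connected patterns is reducible. Theorem 2, with $\mathcal P$ the class of all graphs, now gives both claims. □

## 5 Mining Patterns of Bounded Tree-width

For induced subgraphs, small circuits also exist for many transactions of large tree-width. The *tree-independence number* of $G$ is the least $a$ such that $G$ has a tree-decomposition in which no bag contains $a+1$ pairwise non-adjacent vertices. A *minimal separator* is a vertex set that is inclusion-minimal among those separating some given pair of vertices. Chordal, weakly chordal, circular-arc, and permutation graphs all have polynomially many minimal separators (see [9]).

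**Theorem 4.** *Let $k$ be fixed, and let $\mathcal G$ be a graph class with bounded tree-independence number or with polynomially many minimal separators. For transactions from $\mathcal G$, the frequent connected induced subgraphs of tree-width at most $k$ can be listed with polynomial delay.*

Bounded tree-width implies bounded tree-independence number, so this theorem also contains the result of [14]. It solves the full FCISM problem on $\mathcal G$ whenever all frequent patterns have tree-width at most $k$. This is the case, for example, for chordal transactions in which no clique on $k+2$ vertices is frequent.

Call a family $\mathcal B$ of subsets of $V(G)$ a *$b$-bag family* if it has the following property. For every $U$ with $\mathrm{tw}(G[U])\le k$, there is a tree-decomposition of $G$ whose bags belong to $\mathcal B$ and contain at most $b$ vertices of $U$ each.

**Lemma 7.** *For some constant $b$, a $b$-bag family of $G\in\mathcal G$ can be computed in polynomial time.*

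*Proof.* If the tree-independence number is at most $a$, then a tree-decomposition whose bags have independence number at most $8a$ can be found in time $2^{O(a^2)}|V(G)|^{O(a)}$ [7]. Since $G[U]$ is $(k+1)$-colorable, these bags form an $8a(k+1)$-bag family.

In the second case, let $\mathcal B$ be the set of *potential maximal cliques*, that is, maximal cliques of inclusion-minimal triangulations of $G$. They can be listed in time polynomial in $|V(G)|$ and the number of minimal separators [4]. By [10, Lemma 3], for every minimal triangulation $F$ of $G[U]$, there is a minimal triangulation of $G$ each of whose cliques meets $U$ in a possibly empty clique of $F$. Choose $F$ with cliques of size at most $k+1$. The maximal cliques of the resulting triangulation of $G$ are the bags of a tree-decomposition, so $b=k+1$ works. □

The next construction turns dynamic programming over such bags, as used for optimization in [9, 10], into a circuit.

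**Lemma 8.** *Let $b\ge1$ be fixed. From $G$ and a $b$-bag family $\mathcal B$, one can construct in polynomial time a graph circuit of width $b$ that generates only induced subgraphs of $G$, among them all those of tree-width at most $k$.*

*Proof.* A *region* is the vertex set of a component of $G-\Omega$ for some $\Omega\in\mathcal B\cup\{\emptyset\}$. We introduce a gate $g(C,\sigma)$ for every region $C$ and every partial injection $\sigma$ from $[b]$ to $N(C)$. Let $S$ be the image of $\sigma$. For $W\subseteq C$, let $K(W,\sigma)$ be the piece with inner vertices $W$, terminals given by $\sigma$, and those edges of $G[W\cup S]^\circ$ that have an end in $W$.

A *choice* for $(C,\sigma)$ consists of

- a bag $\Omega\in\mathcal B$ with $N(C)\subseteq\Omega$ and $\Omega\cap C\ne\emptyset$, and
- a partial injection $\tau$ on $[b]$ that extends $\sigma$ and whose new values form a set $A\subseteq\Omega\cap C$.

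Given a choice, let $I=\tau^{-1}(A)$. Let $E_\tau$ be the sum of the atoms for those edges of $G[S\cup A]^\circ$ that have an end in $A$, with terminals numbered by $\tau$. Every component $D$ of $G[C\setminus\Omega]$ satisfies $N(D)\subseteq\Omega$, so it is a region smaller than $C$. Let $\tau_D$ be the restriction of $\tau$ to the arguments with values in $N(D)$. We define

$$g(C,\sigma)=\bigcup_{(\Omega,\tau)}\mathrm{close}_I\Bigl(E_\tau+\sum_D g(D,\tau_D)\Bigr).$$

The output gate is the sum of the gates $g(C,\emptyset)$ over the components $C$ of $G$. The circuit is acyclic and has polynomial size.

The sets $D$ are pairwise non-adjacent. Hence, for arbitrary $W_D\subseteq D$,

$$\mathrm{close}_I\Bigl(E_\tau+\sum_DK(W_D,\tau_D)\Bigr)=K\Bigl(A\cup\bigcup_DW_D,\ \sigma\Bigr).\tag{3}$$

By induction on $|C|$, the gate $g(C,\sigma)$ generates only pieces $K(W,\sigma)$ with $W\subseteq C$. So the circuit generates only induced subgraphs of $G$.

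Conversely, let $\mathrm{tw}(G[U])\le k$, and fix a tree-decomposition for $U$ as in the definition of a bag family. We claim that $g(C,\sigma)$ generates $K(U\cap C,\sigma)$ whenever $S=U\cap N(C)$ and $N(C)$ is contained in the bag of some node $z$ of this decomposition. The proof is by induction on $|C|$.

The nodes whose bags meet $C$ form a subtree. Let $\Omega$ be the bag of its node closest to $z$. Each vertex of $N(C)$ occurs both at $z$ and in this subtree, so $N(C)\subseteq\Omega$. Put $A=U\cap\Omega\cap C$. Since $S\cup A\subseteq U\cap\Omega$ has at most $b$ elements, $\sigma$ extends to some $\tau$ with image $S\cup A$.

For every $D$ we have $N(D)\subseteq N(C)\cup(\Omega\cap C)$. Thus $N(D)$ lies in a bag, and the image of $\tau_D$ is $U\cap N(D)$. The induction hypothesis and (3), with $W_D=U\cap D$, prove the claim. Applied to the components of $G$, it shows that $G[U]$ is generated. □

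*Proof of Theorem 4.* Construct the circuits by Lemmas 7 and 8, and let $\mathcal P$ be the class of graphs of tree-width at most $k$. The set $\mathcal F$ of Theorem 2 is then exactly the required output. It is closed under deleting non-cut vertices, and hence reducible. □

## 6 Concluding Remarks

On graphs of bounded tree-width, one refinement operator and one bound on the number of subproblems suffice for all definable reducible matching operators. To obtain polynomial delay for a further operator, it is enough to write down two formulas and to check the elimination condition of Definition 2.

Several questions remain. Algorithm 1 stores polynomially many values per pattern found, and we do not know whether polynomial delay can be achieved in polynomial space. Reducibility is sufficient and cannot simply be omitted, but we have no characterization of the tractable definable operators. Definition 1 also requires each edge of a pattern to come from an element of the transaction, which excludes operators with dense patterns such as vertex-minors.

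Finally, the automata in Section 4 may be very large. For a practical implementation, such as minor mining in molecular graphs, the circuits should be constructed directly for the operator at hand. Theorem 2 applies to such circuits without change.
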